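\documentclass{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{Example}{Example}

\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{frontmatter}

\title{An elementary proof of posterior concentration and fast rates for generalized Bayesian learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the theorem of Ho, Nguyen, Dinh and Nguyen that, under the multi-scale Bernstein condition, a generalized posterior concentrates near the optimal hypotheses and its mean learns at a fast rate.
A single symmetrization over pairs of hypotheses bounds the posterior density at every point.
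No chaining, localization or concentration inequality for suprema is needed.
The argument uses weaker assumptions and reaches a wider range of rates, which does not depend on the dimension of the hypothesis class.
We also correct three points in the published statement and show by examples that the corrections are necessary.
\end{abstract}

\begin{keyword}
generalized Bayes \sep posterior concentration \sep fast rate \sep heavy tails \sep symmetrization
\end{keyword}

\end{frontmatter}

\section{Introduction}

Posterior concentration is the usual way to give a frequentist guarantee for a Bayesian procedure.
In learning theory the log-likelihood is replaced by a loss, and one asks how quickly the resulting posterior moves its mass to hypotheses of nearly minimal risk.
Rates faster than $n^{-1/2}$ are commonly derived from exponential moments of the loss, which may not exist when the tails are polynomial.

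Ho, Nguyen, Dinh and Nguyen \cite{ho} obtained fast rates from a moment condition on the envelope of the loss, while allowing several optimal hypotheses.
Their proof rests on two results imported from \cite{dinh}.
The first controls the empirical loss inside each cell of an $L_2(P)$-net.
It is proved by chaining, an interpolation of norms, a fixed-point inequality and the concentration inequality of Lederer and van de Geer \cite{lederer}.
The second controls the centers of the cells by another application of that inequality.
Both require a moment order tuned against the size of the net.

We replace these ingredients by one estimate, proved from Jensen's inequality and the bound $e^x\le 1+x+x^2$ for $|x|\le1$.
It compares any two hypotheses directly, and so handles the numerator and the denominator of the posterior together.
Both main theorems of \cite{ho} then follow in a few lines.
The complete argument consists of \ref{app:proofs} and the proof of Theorem \ref{thm:rate}.

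Read literally, the statement in \cite{ho} is false, because it differs in three places from what its proof supports.
\begin{enumerate}
\item[(i)] The bound on the rate exponent $\beta$ is printed as a maximum of two terms. The proof needs their minimum, as in Theorem 3 of that paper.
\item[(ii)] The printed density bound has the same constant in the risk threshold and in the exponent. The proof has a ratio of $12$ between them. We allow every ratio greater than $1$.
\item[(iii)] Prior mass is assumed for balls in the norm of the hypothesis space, but is used for balls in the $L_2(P)$ distance between losses. Our assumption covers the second reading, and also the first whenever the loss is continuous in the hypothesis.
\end{enumerate}
\ref{app:examples} gives a counterexample to each of the three literal readings.

\paragraph{Related work}
Exchanging observations with a ghost sample goes back to Vapnik and Chervonenkis \cite{vc}.
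Subtracting a compensating term from the empirical process, in place of localizing it, is the idea behind the shifted processes of \cite{wegkamp,lecue} and the offset Rademacher complexity of Liang, Rakhlin and Sridharan \cite{liang}.
Our Lemma \ref{lem:pairs} is a truncated variant of these arguments, closest to \cite{liang} and to Zhivotovskiy and Hanneke \cite{zh}.
Koltchinskii \cite[Section 4]{kolt} treated multiple minima in empirical risk minimization by comparing a hypothesis with nearby almost optimal ones.
Restricting the normalizing integral to a neighborhood defined by a mean and a second moment is standard \cite{ggv}, as is the use of Jensen's inequality under the posterior \cite{zhang}.
Other analyses of generalized posteriors use central-type or exponential moment conditions \cite{gm,sm}, or take deviation bounds for the empirical loss as hypotheses \cite{mildner}.
We know of no proof of the theorem of \cite{ho} other than the original one.
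Our contribution is to reduce it to a single elementary offset estimate.

\section{Mathematical framework}

Let $D=(Z_1,\dots,Z_n)$ be an i.i.d.\ sample from a law $P$ on $\mc Z$.
We write $Pf=\E f(Z)$ and $P_nf=n^{-1}\sum_j f(Z_j)$.
The hypothesis class $\mc H$ is a bounded subset of $L_2(\mc X,\zeta)$ with closed convex hull $\overline{\mc H}$, and $\mu$ is a prior probability on $\mc H$.
For a loss $\ell:\mc Z\times\overline{\mc H}\to\mathbb R$, put
\[
R(h)=P\ell(\cdot,h),\qquad \ell_D(h)=P_n\ell(\cdot,h),\qquad \gamma^*=\inf_{\mc H}R,
\]
\[
\Delta(h)=R(h)-\gamma^*,\qquad \rho(h,h')=\|\ell(\cdot,h)-\ell(\cdot,h')\|_{L_2(P)}.
\]
The posterior density and the generalized Bayes estimator are
\[
p_D(h)=\frac{e^{-n\ell_D(h)}}{\int_{\mc H}e^{-n\ell_D(h')}\,d\mu(h')},
\qquad
\hat h_n=\int_{\mc H}h\,p_D(h)\,d\mu(h).
\]
As in \cite{ho}, the integrands and suprema that occur are taken to be measurable.

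\begin{Assumption}[Risk function]\label{a:risk}
$R$ is convex and Lipschitz on $\overline{\mc H}$.
\end{Assumption}

\begin{Assumption}[Multi-scale Bernstein condition]\label{a:bern}
The class $\mc H$ splits into finitely many pieces $\mc H_i$, $i\in I$.
For each $i$ there are $B_i>0$, $\alpha_i\in[0,1]$ and $h_i^*\in\mc H$ with $\Delta(h_i^*)=0$ such that $\rho(h,h_i^*)^2\le B_i\Delta(h)^{\alpha_i}$ on $\mc H_i$.
\end{Assumption}

Unlike \cite{ho}, we allow $\alpha_i=0$, with $0^0=1$.
Let $\alpha=\min_i\alpha_i$.
Since $\Delta$ is bounded on $\mc H$, we can fix $B\ge1$ such that
\begin{equation}\label{eq:bern}
\rho(h,h_i^*)^2\le B\Delta(h)^\alpha\qquad(i\in I,\ h\in\mc H_i).
\end{equation}

\begin{Assumption}[Prior mass]\label{a:prior}
There are $C_1,C_2,\kappa>0$ such that, for all $i\in I$ and $\epsilon\in(0,1]$, the set
\[
A_i(\epsilon)=\{h\in\mc H:\ \Delta(h)\le\epsilon,\ \rho(h,h_i^*)^2\le B\epsilon^\alpha\}
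\]
has prior mass at least $C_1\exp(-C_2\epsilon^{-\kappa})$.
\end{Assumption}

The paper \cite{ho} imposes this lower bound on balls of radius $\epsilon$ around optimal hypotheses.
That condition implies Assumption \ref{a:prior}, possibly with another $C_2$, in each of the following cases.
Here $L\ge1$ is a Lipschitz constant of $R$.
\begin{enumerate}
\item[(a)] \emph{The balls are $\rho$-balls, as in the proof in \cite{ho}.}
Since $\Delta(h)\le\rho(h,h_i^*)$, the $\rho$-ball of radius $\epsilon$ around $h_i^*$ lies in $A_i(\epsilon)$.
\item[(b)] \emph{The balls are norm balls and $|I|=1$.}
By \eqref{eq:bern}, $A_i(\epsilon)=\{\Delta\le\epsilon\}$, which contains the ball of radius $\epsilon/L$.
\item[(c)] \emph{The balls are norm balls and $h\mapsto\ell(Z,h)$ is continuous in probability at each $h_i^*$.}
If a sequence in $\mc H_j$ tends to $h_i^*$, its losses converge in probability to $\ell(Z,h_i^*)$ and, by \eqref{eq:bern}, to $\ell(Z,h_j^*)$.
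Hence a small ball around $h_i^*$ meets only pieces with $\rho(h_i^*,h_j^*)=0$.
For a small constant $c\le1/L$, \eqref{eq:bern} then places the ball of radius $c\epsilon$ inside $A_i(\epsilon)$.
\end{enumerate}

Let $\mc G=\{\ell(\cdot,h):h\in\mc H\}$, and let $F\ge1$ be a measurable function with $2|g|\le F$ for every $g\in\mc G$.
We write $\mc N$ for covering numbers by closed balls.

\begin{Assumption}[Uniform entropy]\label{a:ent}
There are $\mc C,K\ge1$ such that, for every finitely supported probability $Q$ and every $\epsilon\in(0,1]$,
\[
\mc N\big(\epsilon\|F\|_{L_2(Q)},\mc G,L_2(Q)\big)\le(K/\epsilon)^{\mc C}.
\]
\end{Assumption}

\begin{Assumption}[Integrable envelope]\label{a:env}
$PF^r<\infty$ for some $r\ge2$.
\end{Assumption}

With $F=1+2\sup_{\mc G}|g|$, these two assumptions follow from their counterparts in \cite{ho}, which use the smaller radius $\epsilon$ and require $r\ge4\mc C$.
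The additional bound on $L_2(P)$ covering numbers assumed there will not be used.

\section{Fast concentration rates}

Define
\[
\beta^*=\min\Big\{1-\frac1r,\ \frac1{2-\alpha},\ \frac1{1+\kappa}\Big\}.
\]
Because $2\sqrt{\mc C/r}\ge1/r$ and $2-\alpha\ge1$, the interval $(0,\beta^*)$ contains the range of \cite{ho}, namely
\begin{equation}\label{eq:old}
0<\beta<\min\Big\{\frac{1-2\sqrt{\mc C/r}}{2-\alpha},\ \frac1{1+\kappa}\Big\}.
\end{equation}
The argument has two steps.

\paragraph{Step 1:} We bound $p_D(h)$ for all $h$ in terms of $\Delta(h)$ and one random variable with small mean.

\paragraph{Step 2:} We integrate this bound to control the risk of $\hat h_n$.

\subsection{Posterior concentration}

\begin{Theorem}[Posterior concentration]\label{thm:post}
Let Assumptions \ref{a:risk}--\ref{a:env} hold, and fix $\beta\in(0,\beta^*)$ and $\theta\in(0,1)$.
There are random variables $S_n\ge0$ with $\E S_n=o(n^{-\beta})$ such that, for all large $n$ and every sample,
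\begin{equation}\label{eq:main}
p_D(h)\le\exp\{n[S_n-\theta\Delta(h)]\}\qquad\text{for all }h\in\mc H.
\end{equation}
Consequently, for any $a>c>0$ and $\delta\in(0,1)$, and all large $n$,
\begin{equation}\label{eq:conc}
\sup_{h\in\mc H:\ \Delta(h)>an^{-\beta}}p_D(h)\le\frac1{C_1}\exp\{-cn^{1-\beta}\}
\end{equation}
with probability at least $1-\delta$.
\end{Theorem}

Theorem 1 of \cite{ho}, in the form derived in its appendix, is the case where $c$ is the constant $C_{\delta,r,\beta}$ of that paper and $a=12c$.

The proof is in \ref{app:proofs}.
Its starting point is the identity
\begin{equation}\label{eq:recip}
\frac1{p_D(h)}=\int_{\mc H}e^{n[\ell_D(h)-\ell_D(h')]}\,d\mu(h').
\end{equation}
The density at $h$ is therefore small as soon as enough competitors $h'$ have a smaller empirical loss.
The competitors may depend on $h$, and for $h\in\mc H_i$ we use $A_i(\epsilon)$.
Different optimal hypotheses never have to be compared with each other.
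What we need is a lower bound on $\ell_D(h)-\ell_D(h')$ for all pairs.
It comes from the next two lemmas, which are also proved in \ref{app:proofs}.

\begin{Lemma}\label{lem:two}
Let $\psi(a,b)=b-a-9b^2$. If $|a|,|b|\le1/9$, then
\[
e^{\psi(a,b)}+e^{\psi(b,a)}\le2.
\]
\end{Lemma}

\begin{Lemma}\label{lem:pairs}
Let Assumptions \ref{a:ent} and \ref{a:env} hold. For $T>0$, the nonnegative random variable
\[
U=\sup_{h,h'\in\mc H}\Big\{[R(h)-R(h')]-[\ell_D(h)-\ell_D(h')]-\frac{\rho(h,h')^2}{T}\Big\}
\]
satisfies
\[
\E U\le\frac Tn\big[4+18\,\mc C\log(6Kn^2)\big]+2T^{1-r}PF^r.
\]
\end{Lemma}

The heavy tails are handled by truncating the envelope once, before a net is chosen.
The size of the net thus enters only through its logarithm, and $\mc C$ does not appear in $\beta^*$.

\subsection{Learning rates}

\begin{Theorem}[Learning rate]\label{thm:rate}
Let Assumptions \ref{a:risk}--\ref{a:env} hold and fix $\beta\in(0,\beta^*)$.
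Then $\E[R(\hat h_n)-\gamma^*]_+=o(n^{-\beta})$.
In particular, for any $a>0$ and $\delta\in(0,1)$, and all large $n$,
\[
\mathbb P\big(R(\hat h_n)\le\gamma^*+an^{-\beta}\big)\ge1-\delta.
\]
\end{Theorem}

\begin{proof}
The function $e^{n\Delta/2}$ is convex and continuous on $\overline{\mc H}$.
Jensen's inequality and \eqref{eq:main} with $\theta=1/2$ give
\[
e^{n\Delta(\hat h_n)/2}\le\int_{\mc H}e^{n\Delta(h)/2}p_D(h)\,d\mu(h)\le e^{nS_n}.
\]
So $\Delta(\hat h_n)\le2S_n$, which proves the first claim.
The second follows from Markov's inequality.
\end{proof}

The choice $a=2C_{\delta,r,\beta}$ gives Theorem 2 of \cite{ho}.
Under the entropy assumption exactly as stated there, the restriction involving $r$ can be dropped altogether.

\begin{Corollary}\label{cor}
Suppose that Assumptions 1--6 of \cite{ho} hold.
In each of the cases (a)--(c), the conclusions of Theorems \ref{thm:post} and \ref{thm:rate} hold for
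\[
0<\beta<\min\{1/(2-\alpha),\ 1/(1+\kappa)\}.
\]
With norm balls and no further condition, they hold for $0<\beta<\min\{1/2,\ 1/(1+\kappa)\}$.
\end{Corollary}

\begin{proof}
The assumption in \cite{ho} is $\mc N(\epsilon,\mc G,L_2(Q))\le(K/\epsilon)^{\mc C}$ for all $\epsilon\in(0,K]$.
Taking $\epsilon=K$ and a point mass for $Q$ shows that $|g-g'|\le2K$ everywhere, for all $g,g'\in\mc G$.
Subtract one fixed member of $\mc G$ from the loss.
This leaves $p_D$, $\Delta$, $\rho$ and the covering numbers unchanged, and it allows $F=1+4K$.
Hence $r$ can be taken arbitrarily large.
For the last claim, Assumption \ref{a:bern} holds with one piece, $\alpha=0$ and $B=4K^2$, so case (b) applies.
\end{proof}

This proof also explains the factor $\|F\|_{L_2(Q)}$ in Assumption \ref{a:ent}.
It admits unbounded differences of losses, such as those in the next section.

\section{Robustness of Bayesian linear regression}

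Consider i.i.d.\ observations from the model $Y=\langle X,u_0\rangle+\xi$ in $\mathbb R^d$.
Assume that $\|X\|\le M_X$ and $\|u_0\|\le M_u$, and that $\xi$ is independent of $X$ and has a $t$-distribution with $k$ degrees of freedom.
Let $\hat u_n$ be the posterior mean computed from a standard normal error model and a prior $\mu$ on $\mc H=\{u:\|u\|\le M_u\}$.

\begin{Theorem}\label{thm:reg}
Suppose that $k>2$ and that $\mu(\|u-u_0\|\le\epsilon)\ge C_1\exp(-C_2\epsilon^{-\kappa})$ for $\epsilon\in(0,1]$.
Then the expected excess squared-error risk of $\hat u_n$ is $o(n^{-\beta})$ whenever
\[
0<\beta<\min\{1-1/k,\ 1/(1+\kappa)\}.
\]
\end{Theorem}

The assumptions are checked in \ref{app:reg}.
For the uniform prior every $\kappa>0$ is admissible, so the rate is faster than $n^{-1/2}$ for all $k>2$, in any dimension.
The corresponding conclusion in \cite{ho} requires $k>16d$.

\section{Discussions and Conclusions}

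Posterior concentration and the learning rate both follow from the pointwise bound \eqref{eq:main}.
Each term of $\beta^*$ has a single source in the proof.
Truncation gives $1-1/r$, absorbing the quadratic term gives $1/(2-\alpha)$, and the prior gives $1/(1+\kappa)$.

Finiteness of $I$ serves in the two main theorems only to make the constants in \eqref{eq:bern} uniform.
They therefore remain valid for infinitely many pieces, provided that \eqref{eq:bern} and Assumption \ref{a:prior} hold with common constants.
We have not addressed the endpoint $\beta=\beta^*$ or the best dependence of the sample size on $\delta$.

\appendix

\section{Detailed proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma \ref{lem:two}]
Let $x=\psi(a,b)$ and $y=\psi(b,a)$.
Then $|x|\le|a|+2|b|\le1$ and $|y|\le2|a|+|b|\le1$, so
\[
x^2+y^2\le5a^2+5b^2+8|ab|\le9(a^2+b^2)=-(x+y).
\]
Hence $e^x+e^y\le2+x+y+x^2+y^2\le2$.
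\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pairs}]
Taking $h=h'$ shows that $U\ge0$.

\emph{Truncation.}
To each difference $\phi=g-g'$ of members of $\mc G$, associate $f=\phi\one_{\{F\le T\}}/(9T)$.
Let $\mc F$ be the class of these functions.
We have $|f|\le1/9$ and
\[
P\phi-P_n\phi-P\phi^2/T\le9T\,(Pf-P_nf-9Pf^2)+(P+P_n)F\one_{\{F>T\}}.
\]
The last term has mean at most $2T^{1-r}PF^r$.
Let $Z_1',\dots,Z_n'$ be an independent copy of the sample.
Then $n(Pf-P_nf-9Pf^2)$ is the conditional mean of $\sum_j\psi(f(Z_j),f(Z_j'))$ given $D$.
Therefore
\begin{equation}\label{eq:ghost}
\E U\le\frac{9T}{n}\,\E V+2T^{1-r}PF^r,
\qquad
V=\sup_{f\in\mc F}\sum_{j=1}^n\psi\big(f(Z_j),f(Z_j')\big).
\end{equation}

\emph{Discretization.}
Fix the $2n$ points, and let $Q$ be uniform on those where $F\le T$.
(If there are none, $V=0$ however the points are ordered.)
By Assumption \ref{a:ent}, at most $(6Kn^2)^{\mc C}$ balls of $L_2(Q)$-radius $T/(6n^2)$ cover $\mc G$.
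Two functions in the same ball differ at each atom of $Q$ by at most $\sqrt{2n}\,T/(3n^2)\le T/(2n)$.
Pick one member of $\mc G$ from each ball that meets $\mc G$, and form all differences.
The associated functions form a set $\mc F_0\subset\mc F$ with $|\mc F_0|\le(6Kn^2)^{2\mc C}$.
Every $f\in\mc F$ is within $1/(9n)$ of some member of $\mc F_0$ at all $2n$ points.
On $[-1/9,1/9]^2$ we have $|\partial_a\psi|+|\partial_b\psi|\le4$.
So replacing $\mc F$ by $\mc F_0$ lowers $V$ by at most $4/9$, however the points are ordered.

\emph{Exchange.}
Exchange $Z_j$ and $Z_j'$ with probability $1/2$, independently over $j$.
This does not change the law of $V$.
Let $\E_\sigma$ be the average over the exchanges with the points fixed.
For finitely many random variables $W_f$, Jensen's inequality gives $\E_\sigma\max_fW_f\le\log\sum_f\E_\sigma e^{W_f}$.
Thus
\[
\E_\sigma V\le\frac49+\log\sum_{f\in\mc F_0}\prod_{j=1}^n
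\frac{e^{\psi(f(Z_j),f(Z_j'))}+e^{\psi(f(Z_j'),f(Z_j))}}2 .
\]
Each factor is at most $1$ by Lemma \ref{lem:two}.
Hence $\E V\le4/9+2\mc C\log(6Kn^2)$, and \eqref{eq:ghost} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:post}]
Fix $b\in(\beta,\beta^*)$, and put $\epsilon=n^{-b}$ and $T=n\epsilon/\log n$.
The three inequalities contained in $b<\beta^*$ give, in order,
\begin{equation}\label{eq:three}
T^{1-r}=o(\epsilon),\qquad \epsilon^{\alpha-1}=o(T),\qquad \epsilon^{-\kappa}=o(n\epsilon).
\end{equation}
By Lemma \ref{lem:pairs} and the first relation, $\E U=O(\epsilon)$.
By the second, $4B\epsilon^{\alpha-1}\le(1-\theta)T$ for all large $n$.

For such $n$, let $h\in\mc H_i$ and $h'\in A_i(\epsilon)$.
The triangle inequality through $h_i^*$ and \eqref{eq:bern} give
\[
\rho(h,h')^2\le4B(\Delta(h)+\epsilon)^\alpha
\le4B\epsilon^{\alpha-1}(\Delta(h)+\epsilon)
\le(1-\theta)T(\Delta(h)+\epsilon).
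\]
Also $R(h)-R(h')\ge\Delta(h)-\epsilon$.
By the definition of $U$,
\[
\ell_D(h)-\ell_D(h')\ge\theta\Delta(h)-2\epsilon-U.
\]
Restricting the integral in \eqref{eq:recip} to $A_i(\epsilon)$, we obtain
\[
\frac1{p_D(h)}\ge C_1e^{-C_2\epsilon^{-\kappa}}\,e^{n[\theta\Delta(h)-2\epsilon-U]}.
\]
This gives \eqref{eq:main} with
\[
S_n=U+2\epsilon+\big(C_2\epsilon^{-\kappa}+|\log C_1|\big)/n.
\]
By the third relation in \eqref{eq:three}, $\E S_n=O(\epsilon)=o(n^{-\beta})$.

For \eqref{eq:conc}, choose $\theta\in(c/a,1)$ and let $\eta=(\theta a-c)/2$.
By Markov's inequality, $S_n\le\eta n^{-\beta}$ with probability tending to one.
On that event the supremum in \eqref{eq:conc} is at most $\exp\{-(c+\eta)n^{1-\beta}\}$, which is below the stated bound for large $n$.
\end{proof}

\section{The regression model}\label{app:reg}

\begin{proof}[Proof of Theorem \ref{thm:reg}]
Write $w_u=\langle X,u-u_0\rangle$ and $M=2M_XM_u$, so that $|w_u|\le M$.
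Subtracting $\xi^2/2$ from the loss $(Y-\langle X,u\rangle)^2/2$ changes neither the posterior nor the excess risk.
We may therefore use
\[
\ell(Z,u)=w_u^2/2-\xi w_u,\qquad F=1+M^2+2M|\xi|.
\]
The risk $R(u)=\Delta(u)=\E w_u^2/2$ is convex and Lipschitz on $\mc H$.
Since $\xi$ is centered and independent of $X$,
\[
\rho(u,u_0)^2=\E\Big[w_u^2\Big(\frac{w_u^2}4+\frac k{k-2}\Big)\Big]
\le\Big(\frac{M^2}2+\frac{2k}{k-2}\Big)\Delta(u).
\]
So Assumption \ref{a:bern} holds with one piece and $\alpha=1$, and Assumption \ref{a:prior} holds by case (b).
Next,
\[
|\ell(Z,u)-\ell(Z,u')|\le(M+|\xi|)M_X\|u-u'\|\le F\,\frac{\|u-u'\|}{2M_u}.
\]
The ball $\mc H$ has a Euclidean $2M_u\epsilon$-net of size at most $(1+1/\epsilon)^d$.
This gives Assumption \ref{a:ent} with $\mc C=d$ and $K=2$.
Finally, Assumption \ref{a:env} holds for every $r\in[2,k)$.
Apply Theorem \ref{thm:rate} with $r$ close to $k$.
\end{proof}

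\section{Necessity of the corrections}\label{app:examples}

In the examples we regard $\mathbb R$ and $\mathbb R^2$ as $L_2$ spaces over one and two points.

\begin{Example}[Points (i) and (ii)]\label{ex:one}
Let $\mc H=[0,1]$ and $\ell(z,h)=h$.
Define the prior by $\mu_\kappa([0,t])=\exp(1-t^{-\kappa})$ for $0<t\le1$.
Norm balls and $\rho$-balls coincide.
All assumptions of \cite{ho} hold with $\alpha=\mc C=K=C_1=C_2=1$ and every $r\ge4$, so the printed maximum admits every $\beta<1$.

Put $t=n^{-1/(1+\kappa)}$, so that $nt=t^{-\kappa}$.
The normalizing constant satisfies
\begin{equation}\label{eq:norm}
J_n=\int e^{-nh}\,d\mu_\kappa(h)\ge e^{-nt}\mu_\kappa([0,t])=\exp(1-2t^{-\kappa}).
\end{equation}
The interval $[0,3^{-1/\kappa}t]$ has prior mass $\exp(1-3t^{-\kappa})$.
Its posterior mass is therefore at most $\exp(-t^{-\kappa})\to0$, and $\Delta(\hat h_n)\ge(3^{-1/\kappa}-o(1))t$.
Both conclusions fail for every $\beta\in(1/(1+\kappa),1)$.

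Moreover, for large $n$ the supremum of $p_D$ over $h>an^{-\beta}$ equals $e^{-an^{1-\beta}}/J_n$, and $J_n\to0$.
Thus \eqref{eq:conc} fails for $a=c$, whatever $\beta>0$ is.
\end{Example}

\begin{Example}[Point (iii)]
Fix $\beta\in(1/2,1)$, and choose $\tau\in(0,1)$ with $1/(1+\tau)<\beta$.
Let $\mc H=[0,1]^2$, let $Y$ be a fair random sign, and set
\[
\ell(Y,(s,t))=t+Y\one_{\{s=0\}}.
\]
The prior is the equal mixture of the uniform law on the square and a copy of $\mu_\tau$ on the edge $\{s=0\}$.

The risk is $t$.
The Bernstein condition holds with $\alpha=1$ on the pieces $\{s=0\}$ and $\{s>0\}$, with optimal hypotheses $(0,0)$ and $(1,0)$.
The entropy conditions of \cite{ho} hold with $\mc C=1$ and $K=4$, and every $r\ge4$ is allowed.
A norm ball of radius $\epsilon\le1$ around an optimal hypothesis has prior mass at least $\epsilon^2/8$, so the norm-ball condition holds for every $\kappa>0$.
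For small $\kappa$ and large $r$, our $\beta$ satisfies \eqref{eq:old}.

The event $\sum_jY_j\le-\sqrt n$ has a positive limiting probability.
On this event, \eqref{eq:norm} shows that the unnormalized posterior weight of the edge is at least
\[
\tfrac12\exp\big(\sqrt n-2n^{\tau/(1+\tau)}\big)\longrightarrow\infty,
\]
while the rest of the square has weight at most $1/2$.
Conditionally on the edge, the posterior is that of Example \ref{ex:one} with $\tau$ in place of $\kappa$.
The posterior mass of $\{\Delta\le3^{-1/\tau}n^{-1/(1+\tau)}\}$ therefore tends to zero on this event.
Since the risk is linear and nonnegative, both conclusions fail at rate $n^{-\beta}$ for small $\delta$.
In particular, the value $1/2$ in Corollary \ref{cor} cannot be increased.
\end{Example}

\end{document}
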